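# A martingale proof of a corrected theorem on jump detection in generalized error-in-variables regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kang, Gong, Gao and Qiu (2015) proposed a jump detector for regression with a mismeasured predictor, and stated a theorem on its detection criterion and its consistency. The weights of the detector depend on the responses. We observe that, apart from two scalars, they are predictable when the data are read from right to left. One martingale inequality and a count of the large weights then give a short proof. The theorem is false as printed, so we prove a corrected version, and give counterexamples to all three printed assertions. The corrections concern the kernels at the end of their support, the bias constant and remainder at the jump, and design densities that vanish at the boundary. When at least one kernel is positive at the end of its support, the measurement error term improves from $(\sigma_n/h_n)^{2/3}$ to $\sigma_n/h_n$.

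## 1. Introduction

Kang, Gong, Gao and Qiu (2015), called KGGQ below, sought the income at which a tax surcharge leads Australians to buy private health insurance. The incomes in their data had been perturbed by noise of undisclosed distribution. They therefore compared two one-sided kernel averages, each reweighted by a pilot estimate so as to discount observations that the noise may have carried across the jump. Their Theorem 1 expands this criterion in two regimes and locates the jump to within a multiple of the bandwidth.

Differences of one-sided kernel estimators are a classical tool when the predictor is observed exactly; see Müller (1992), Wu and Chu (1993) and Qiu (2005). Goldenshluger, Tsybakov and Zeevi (2006) treat a jump blurred by a known kernel, and Kang et al. (2019) estimate the whole curve under unknown measurement error. The reweighting resembles the image filter of Salmon, Willett and Arias-Castro (2012), whose analysis replaces the pilot weights by oracle weights. Here the pilot differences are divided by their own maximum, which can be as small as the pilot's noise, so the weights can remain random in the limit. The only earlier proof known to us is in the supplement to KGGQ. That supplement was not available to us, so we make no line-by-line comparison, and we use nothing from it.

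In this paper, we avoid approximating the weights, except at the jump itself in the regime where the statement requires it. A right-sided pilot uses only the responses to its right. After sorting, the stochastic error is therefore a martingale, and it only remains to show that many weights are comparable to the largest. The proof has three lemmas and needs no truncation or chaining. Its probabilistic tools are standard: an exponential supermartingale as in Freedman (1975), and the usual block argument for small-ball probabilities. For martingale bounds on randomly normalized kernel estimators, see also Delattre and Gaïffas (2011).

Section 2 recalls the model and the detector. Section 3 states the corrected theorem and lists its differences from the printed one. Section 4 gives the counterexamples, and Section 5 contains some remarks. The complete proof is in the supplement that follows.

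## 2. Methodology

The observations $(W_i,Y_i)$, $1\le i\le n$, are i.i.d. and satisfy the following model.

(i) Given $X_i=x$, the response $Y_i$ has density or mass function
$$\exp\Big\{\frac{y\theta(x)-b(\theta(x))}{a(\phi)}+c(y,\phi)\Big\},\tag{2.1}$$
with mean $m(x)=b'(\theta(x))$.

(ii) The predictor $X_i$, with density $f_X$, is seen only through
$$W_i=X_i+\sigma_nU_i,\tag{2.2}$$
where $U_i$ is independent of $(X_i,Y_i)$ and has density $f_U$, mean 0 and variance 1.

Let $h_n$ be the bandwidth and $\lambda_n=\sigma_n/h_n$. We often drop the subscript $n$. As in Section 2 of KGGQ, the kernels $K_r$ and $K^*$ are nonincreasing on $(0,1]$ and $[0,1]$, respectively, and vanish elsewhere. The pilot estimator is
$$A(y)=\sum_jY_jK_r\Big(\frac{W_j-y}{h}\Big)\Big/\sum_jK_r\Big(\frac{W_j-y}{h}\Big).$$
For a given $x$, put $t_i=(W_i-x)/h$, $D_i=|A(W_i)-A(x+h)|$ and $\rho=\max_{0\le t_i\le1}D_i$. Then
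$$w_i=K_r(t_i)K^*(D_i/\rho),\qquad \widehat m_n(x+)=\sum_iw_iY_i\Big/\sum_iw_i.\tag{2.3}$$
The estimator $\widehat m_n(x-)$ is the mirror image of (2.3). Write
$$\widehat\Delta_n(x)=\widehat m_n(x+)-\widehat m_n(x-),\qquad \Delta(x)=m(x+)-m(x-),\qquad d=\Delta(s),$$
where $s$ is the jump location.

Fix an open interval $J\subset(0,1)$ that contains $s$ and on which $\inf f_X>0$. Call $x$ *admissible* if $[x-2h,x+2h]\subset J$. The detector $\widehat s_n$ maximizes $|\widehat\Delta_n|$ over admissible points; any point attaining half the supremum will also do. If $f_X$ is bounded away from zero, then $J=(0,1)$ gives exactly the detector of KGGQ.

## 3. Statistical properties

Call a kernel $K$ *doubling* if $K(1-u)/K(1-u/2)$ is bounded for $0<u<1$. This holds if $K(1)>0$, or if $K(1-u)$ is comparable to a power of $u$. The uniform, triangular, Epanechnikov, biweight and tricube kernels are all doubling.

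**Theorem 1.** *Assume models (2.1) and (2.2) and the following conditions:*

1. *$\theta$ is bounded, has a single jump at $s$, and has a bounded derivative elsewhere;*
2. *$a(\phi)$ is finite and positive, and $b,b',b''$ are bounded and continuous on an open interval containing the closure of the range of $\theta$;*
3. *$b'$ is strictly monotone;*
4. *$f_X$ has support $[0,1]$, and $0<s<1$;*
5. *$f_X$ is bounded, continuous and positive on $(0,1)$;*
6. *$f_U$ is continuous, with $f_U(0)>0$;*
7. *$K_r$ and $K^*$ are densities with support $[0,1]$, Lipschitz on $(0,1]$ and $[0,1]$, respectively;*
8. *$\beta_n=h_n+(\log n)^{1+\eta}/(n^{1/2}h_n)\to0$ for some $\eta>1/2$;*
9. *$K_r(1)>0$, or $K^*$ is doubling.*

*Then the following hold almost surely, for each fixed $x\in(0,1)$.*

*(i) Let $\lambda_n\to0$. If $x=s$, assume also that either (a) $K_r(1)+K^*(1)>0$, or (b) $K_r$ is doubling and $m$ has nonzero one-sided derivatives at $s$. Then*
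$$\widehat\Delta_n(x)=\Delta(x)+O(\lambda_n)+O(\beta_n).$$

*(ii) Let $\lambda_n\to C\in(0,\infty)$. Then $\widehat\Delta_n(x)=O(\beta_n)$ for $x\ne s$, and*
$$\widehat\Delta_n(s)=d\,(1-C_+-C_-)+O(\beta_n+|\lambda_n-C|+\tau_n).$$
*Here $\tau_n=\sup_{|y-s|\le2h_n}E|f_X(y-\sigma_nU)-f_X(s)|\to0$, and*
$$C_\pm=\frac{\int_0^1K^{**}_\pm(t)P(\pm CU>t)\,dt}{\int_0^1K^{**}_\pm(t)\,dt},\qquad K^{**}_\pm(t)=K_r(t)K^*\Big(\frac{H_\pm(t)}{H_\pm(0)}\Big),$$
$$H_\pm(t)=\int_0^1K_r(v)P(v+t<\pm CU<v+1)\,dv.$$

*(iii) If $\lambda_n$ has a finite limit, zero or positive, then $|\widehat s_n-s|=O(h_n)$. Neither (a) nor (b) is needed.*

Conditions (1)–(8) are those of KGGQ, without their Lipschitz requirement on $(b')^{-1}$. They give no domain in (2). It cannot be the whole line, since $b$ is convex and nonconstant. Our reading follows from boundedness on the range of $\theta$ whenever the natural parameter space is open, as it is for normal, Poisson and binomial responses. There are three substantive differences.

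*The kernels.* KGGQ state (i) with the larger error $O(\lambda_n^{2/3})$, and without (9), (a) or (b). Section 4.1 shows that their assertion fails in some model for every pair of kernels that violates (a). Since (a) implies (9), Theorem 1 covers every pair for which the printed result (i) holds in general. Alternative (b) covers the Epanechnikov kernels with the regression functions in their simulations.

*The expansion in (ii).* The printed constant is
$$C_{K,r}=\int_0^1K_+^{**}(t)P(C|U|>t)\,dt\Big/\int_0^1K_+^{**}(t)\,dt,$$
which equals $C_++C_-$ when $U$ is symmetric. The printed remainder is $O(\beta_n)$. Ours reduces to it when $\lambda_n-C=O(\beta_n)$ and $f_X$ is Lipschitz at $s$. Section 4.2 shows that none of these three provisos can simply be dropped.

*The search region.* KGGQ search over $(2h_n,1-2h_n)$ even when $f_X$ tends to zero at an endpoint. Section 4.2 shows that consistency can then fail.

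## 4. Counterexamples

The examples below satisfy (1)–(8). They are not used in the proof of Theorem 1.

### 4.1. Kernels that both vanish at 1

Suppose $K_r(1)=K^*(1)=0$. We construct a normal model with $\lambda_n\to0$ in which $\widehat\Delta_n(s)$ does not converge to $d$. The idea is to make the limiting pilot constant on almost all of the window, so that the weight concentrates beside the jump. Take $s=1/2$ and $|U|\le2$.

Put $K_0=K_r(0+)$ and
$$Tg(t)=\int_0^1K_r(v)g(t+v)\,dv,\qquad \Pi g(t)=-K_0^{-1}\int_0^1K_r'(v)g(t+v)\,dv.$$
Integration by parts gives $(Tg)'=-K_0(g-\Pi g)$. The entire function $\int_0^1K_r(v)e^{zv}dv$ has a zero $z$. Otherwise Hadamard's theorem would make it the exponential of a linear function, whereas it tends to zero in both directions of the imaginary axis. So $\psi_0(t)=\operatorname{Re}e^{z(t-1)}$ satisfies $T\psi_0=0$ and $\psi_0(1)=1$.

Fix a smooth $\chi$ supported in $[-1,1]$, with $0\le\chi\le\chi(0)=1$. For small $h$, set
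$$\delta=h^3,\qquad\lambda=h^5,\qquad\varphi(t)=h\chi'((t-1)/\delta),\qquad R=\sum_{j\ge1}\Pi^j\varphi,\qquad\psi=\psi_0+R.$$
The kernel of $\Pi^j$ is at most $B^jv^{j-1}/(j-1)!$, where $B=\|K_r'\|_\infty/K_0$. On $[-1,4]$, therefore, $R=O(\|\varphi\|_1)=O(h\delta)$ and $R'=O(\|\varphi'\|_1)=O(h)$. Since $(\varphi+R)-\Pi(\varphi+R)=\varphi$,
$$T(\psi+\varphi)(t)=-K_0h\delta\,\chi((t-1)/\delta).\tag{4.1}$$

Let $\kappa=\lambda-\min_{|t|\le2\lambda}\psi(t)$. Take a smooth cutoff $0\le\zeta\le1$ that equals 1 on $[\lambda,3]$ and is supported in $[\lambda/2,4]$, with slope $O(1/\lambda)$ on the left and $O(1)$ on the right. For $\lambda/2\le t\le4$, define
$$m(s+ht)=h\zeta(t)(\psi(t)+\kappa),\qquad f(s+ht)=1+\varphi(t)/\psi(t),$$
where the ratio is zero off the support of $\varphi$.

Do this for $h=\ell_k$, where $\ell_1$ is small and $\ell_{k+1}=\ell_k^7$. The intervals involved are disjoint. Elsewhere put $f=1$, with $m=-1$ to the left of $s$ and $m=0$ to the right. Let $f_X$ be proportional to $f$ on $[0,1]$. Then $m'$ is bounded, $f_X$ is continuous and positive, and $d=1$.

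Fix $h=\ell_k$ and $\sigma=\lambda h$, and regard $m$ and $f$ as functions of $t$. The function $\xi=h(\psi+\varphi)-(m-h\kappa)f$ vanishes on $[\lambda,3]$. On $[-2\lambda,\lambda]$ it is nonnegative and equals $1\{t<0\}+O(h\lambda)$, because the smaller scales contribute only $O(h^7)$. As $n\to\infty$, the pilot $A(s+ht)$ converges uniformly on $[0,1]$ to
$$\frac{E\,T(mf)(t-\lambda U)}{E\,Tf(t-\lambda U)}=h\kappa-K_0\lambda G(t),$$
where, by (4.1),
$$G(t)=(1+O(h))\Big\{E\chi\Big(\frac{t-1-\lambda U}{\delta}\Big)+\frac{E\,T\xi(t-\lambda U)}{K_0\lambda}\Big\}.$$
Thus $G=0$ on $[3\lambda,1-2\delta]$. As $k\to\infty$, we have $0\le G\le1+o(1)$, $G(1)\to1$, and $G(\lambda u)\to E(U-u)_+\le1/2$ uniformly for $0\le u\le3$.

It follows that $|G(t)-G(1)|$ is maximal throughout $[3\lambda,1-2\delta]$, so the limiting weights vanish there. Their integral over $[1-2\delta,1]$ is $O(\delta^2)=o(\lambda)$, since $K_r(1)=0$. Only $[0,3\lambda]$ matters, and as $k\to\infty$ the large-sample limit of $\widehat m_n(s+)$ tends to
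$$-\frac{\int_0^3K^*(1-E(U-u)_+)P(U>u)\,du}{\int_0^3K^*(1-E(U-u)_+)\,du}<0.$$
The limit of $\widehat m_n(s-)$ is at least $-1$, since $m\ge-1$.

Finally, choose increasing $n_k\ge\ell_k^{-4}$ so that, at sample size $n_k$, both estimators are within $1/k$ of their limits with probability at least $1-2^{-k}$. Put $h_n=\ell_k$ and $\sigma_n=\ell_k^6$ for $n_k\le n<n_{k+1}$. Then (8) holds and $\lambda_n\to0$, but $\limsup_k\widehat\Delta_{n_k}(s)<d$ almost surely.

### 4.2. The printed results (ii) and (iii)

For (ii), take normal responses, $m(x)=1\{x\ge s\}$, $h=n^{-1/4}$, bounded $U$ and small $C$.

*The remainder.* With uniform kernels, $\widehat m_n(s\pm)$ are plain window averages and $C_{K,r}=CE|U|$. For uniform $f_X$,
$$\widehat\Delta_n(s)=1-\lambda_nE|U|+O(\beta_n),$$
so $\lambda_n=C+1/\log n$ violates the printed remainder. Next let $\lambda_n=C$ and $f_X(x)\propto1+|x-s|^{1/2}$. Then
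$$P(X<s\mid0<W-s\le h)=\frac{E\{CU_++\frac23\sqrt h\,(CU_+)^{3/2}\}}{1+\sqrt h\,E\int_0^1|t-CU|^{1/2}dt},$$
and similarly on the left. Hence
$$\widehat\Delta_n(s)=1-C_{K,r}+\{\tfrac23CE|U|+O(C^{3/2})\}\sqrt h+O(\beta_n),$$
and $\sqrt h/\beta_n\to\infty$.

*The constant.* Take $K_r$ uniform and $K^*(u)=2(1-u)$. Let $\alpha=EU_+$, and let $Z_\pm$ be independent with densities $P(\pm U>z)/\alpha$, $z>0$. Then $K_\pm^{**}(Cz)=2P(Z_\pm\le z)$, which gives
$$C_{K,r}-C_+-C_-=C\alpha\{P(Z_+\le Z_-)-\tfrac12\}+O(C^2).$$
As the law of $U$ approaches the centered law on $\{-2,1/2\}$, the probability on the right tends to $7/8$. So the constants differ for suitable $f_U$ satisfying (6).

*The search region.* Take uniform kernels, Bernoulli responses with $m$ jumping from $1/3$ to $2/3$, $f_X(x)=3x^2$, $h=n^{-2/5}$ and $\sigma=h^2$. The interval $[n^{-3/10},2n^{-3/10}]$ contains of order $n^{1/10}$ disjoint pairs of adjacent windows, each with expected count of order 1. With probability bounded below, a given pair has one observation in each window, and the two responses differ. These events are asymptotically pairwise independent, so by Chebyshev's inequality one occurs with probability tending to 1. There $|\widehat\Delta_n|=1$, whereas $|\widehat\Delta_n|\le1/3+o(1)$ on compact subsets of $(0,1)$. The unrestricted detector is therefore inconsistent, even if empty windows are discarded.

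## 5. Concluding remarks

The proof uses the exponential family only to obtain a piecewise Lipschitz mean with a jump, a uniform exponential moment, and a variance bounded away from zero. It therefore applies to any response model with these properties. One question is left open. When (9) fails, the printed result (i) is false by Section 4.1, but we have not determined whether (iii), or the rate at continuity points, survives for such kernels.

## Supplement: Proof of Theorem 1

### S.1. Preliminaries

Throughout, $\lambda$ is bounded, $n$ is large, $N=nh$ and $L=(\log n)^2$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ are nonrandom and do not depend on $n$ or on the admissible point $x$. For (i) and (ii), we choose $J$ to contain the given $x$. We treat right-sided estimators; the left-sided ones follow by reflection.

An event is *likely* if it fails with probability $O(n^{-k})$ for every $k$. By the Borel–Cantelli lemma, it suffices to work on likely events. By (8), $N\ge\sqrt n$ and $\beta\ge h^{1/3}(n^{1/2}h)^{-2/3}=N^{-1/3}$. Hence
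$$L^k/\sqrt N=o(\beta)\quad\text{for every }k.\tag{S.1}$$

*The regression on $W$.* The function $m$ is bounded and Lipschitz on each side of $s$, and $d\neq0$. By (6), $U$ gives positive mass to both $(-1,0)$ and $(0,1)$, so $f_W(y)=Ef_X(y-\sigma U)\asymp1$ on $J$. Put
$$r(y)=E(Y\mid W=y)=E[(mf_X)(y-\sigma U)]/f_W(y).$$
Separating the event that $s$ lies between $y$ and $y-\sigma U$ gives
$$|r(y)-m(y)|\lesssim\sigma+P(\sigma|U|\ge|y-s|),\qquad y\in J,\tag{S.2}$$
$$r(s+ht)=m(s+)-dP(\lambda U>t)+O(h+\tau),\qquad 0<t\le2.\tag{S.3}$$
Here $\tau\to0$ by (5) and dominated convergence.

*The design.* The following two properties are likely.

- Every interval $I\subset J$ of length at least $L/n$ contains $\asymp n|I|$ of the $W_i$. This follows from Chernoff's bound on cells of length about $L/(4n)$.
- The empirical distribution function of the $W_i$ is uniformly within $\sqrt{L/n}$ of its mean. By the Dvoretzky–Kiefer–Wolfowitz inequality, this fails with probability at most $2e^{-2L}$ [Massart (1990)].

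At $x=s$, the first property gives
$$\sum_{0<t_i\le2}P(\lambda|U|\ge t_i)\lesssim E(L+N\lambda|U|)\le L+N\lambda.\tag{S.4}$$
The second, with integration by parts, gives
$$N^{-1}\sum_ig(t_i)=f_X(s)\int g+O(\beta+\tau),\tag{S.5}$$
uniformly over functions $g$ that vanish outside $(0,2]$ and have total variation $O(1)$.

*The noise.* We condition on such a design and relabel it so that $W_1>\dots>W_n$. The variables $\varepsilon_i=Y_i-r(W_i)$ are independent and centered. By (2), they have a uniformly bounded exponential moment. By (3), the family is nondegenerate, so $b''>0$ and their variances are bounded below.

### S.2. Three lemmas

**Lemma 1.** *Fix $q>0$. It is likely that*
$$\Big|\sum_iu_i\varepsilon_i\Big|\lesssim L\Big(1+\sum_iu_i\Big)^{1/2}\tag{S.6}$$
*holds simultaneously for*

*(a) $u_i=1\{W_i\in I\}$, for every interval $I$;*

*(b) $u_i=w_i/\max_jw_j$, for every admissible $x$ at which $\rho\ge1/n$ and $\max_jw_j\ge n^{-q}$.*

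*Proof.* Suppose first that each $u_i\in[0,1]$ is predictable, that is, a function of $Y_1,\dots,Y_{i-1}$. There are constants $c_0,c_1>0$ with $Ee^{v\varepsilon_i}\le e^{c_1v^2}$ for $|v|\le c_0$. Successive conditioning gives
$$E\exp\Big(\pm v\sum u_i\varepsilon_i-c_1v^2\sum u_i\Big)\le1,\qquad0<v\le c_0.$$
Thus $|\sum u_i\varepsilon_i|\le c_1v\sum u_i+L/v$, except with probability $2e^{-L}$. Take a union bound over $v=c_0/j$, $1\le j\le n$, and choose $j=\lceil(1+\sum u_i)^{1/2}\rceil$. This proves (S.6), except with probability $2ne^{-L}$.

There are $O(n^2)$ sequences in (a), which settles that case. In particular, $\max|\varepsilon_i|\lesssim L$, so $|A(x+h)|\le n$ and $\rho\le n$.

Each sequence in (b) therefore has the form
$$u_i=1\{W_i\in I\}\min\Big\{1,\ zK_r\Big(\frac{W_i-x}{h}\Big)K^*\Big(\frac{|A(W_i)-\alpha|}{\rho}\Big)\Big\},$$
with $(x,\alpha,\rho,z)\in[0,1]\times[-n,n]\times[1/n,n]\times[0,n^q]$. In this formula, extend both kernels continuously to the line by constants; the indicator supplies the cutoff. For nonrandom parameters the sequence is predictable, because $A(W_i)$ uses only $Y_1,\dots,Y_{i-1}$.

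Each $u_i$ is Lipschitz in the four parameters, with a constant $n^{O(1)}$ that does not depend on the responses. Rounding them to a fixed grid of $n^{O(1)}$ points changes each $u_i$ by at most $1/n$, and $\sum u_i\varepsilon_i$ by $O(L)$. A union bound over the grid and the $O(n^2)$ indicators finishes the proof. ∎

Write $K_r(v)=\mu([v,1])$ for $0<v\le1$, where $\mu$ is a finite measure on $(0,1]$. A kernel sum is then a mixture of sums over intervals. Lemma 1(a) gives, whenever $[y,y+h]\subset J$,
$$A(y)=\frac{\sum_jr(W_j)K_r((W_j-y)/h)}{\sum_jK_r((W_j-y)/h)}+O(L/\sqrt N).\tag{S.7}$$

Let $\operatorname{osc}$ denote supremum minus infimum, and put $\gamma=\gamma(x)=\operatorname{osc}_{[x,x+h/2]}A$. The next lemma says that the pilot moves slowly but cannot stand still.

**Lemma 2.** *The following statements are likely.*

*(a) If $L/N\le\delta\le1$, $0\le y'-y\le\delta h$ and $[y,y'+h]\subset J$, then*
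$$|A(y)-A(y')|\lesssim\delta\operatorname{osc}_{[y,y'+h]}r+L\sqrt{\delta/N}.$$

*(b) $\gamma(x)\gtrsim(LN)^{-1/2}$ for all admissible $x$.*

*(c) If $\lambda\to0$, then $\gamma(s)\gtrsim\lambda$.*

*Proof.* (a) Put $S(I)=\sum_{W_j\in I}(Y_j-A(y'))$, and let $B\asymp N$ be the denominator of $A(y)$. Subtracting the two kernel sums gives
$$B\{A(y)-A(y')\}=\int\{S((y,y'])-S((y+vh,y'+vh])\}\,\mu(dv).\tag{S.8}$$
Each interval contains $O(N\delta)$ points. By Lemma 1(a) and (S.7), each sum is $O(N\delta\operatorname{osc}r+L\sqrt{N\delta})$.

(b) Fix $y\in n^{-1}\mathbb Z$ with $[y-h,y+h]\subset J$. Let $y_j=y-jh/(4L)$ for integers $0\le j\le L$. Condition on the responses to the right of $y_j$, which determine $A(y_0),\dots,A(y_j)$. Then $Z=A(y_{j+1})-A(y_j)$ is a constant plus a sum of $\asymp N/L$ independent errors with coefficients $\asymp1/N$. So, conditionally, $EZ^2\gtrsim1/(LN)$ and $EZ^4\lesssim(EZ^2)^2$. The Paley–Zygmund inequality gives
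$$P(Z^2\ge\tfrac12EZ^2)\ge(EZ^2)^2/(4EZ^4)\gtrsim1.$$
Hence some increment has size $\gtrsim(LN)^{-1/2}$, except with probability $e^{-c_2L}$, where $c_2>0$. Take a union bound over $y$. Every $[x,x+h/2]$ contains one of these strings of points.

(c) By (b), assume $\lambda\ge(LN)^{-1/2}$, so that $L\sqrt{N\lambda}=o(N\lambda)$. Use (S.8) with $y=s$ and $y'=s+\sigma$. By (S.3), (S.4) and (S.7), $A(y')=m(s+)+o(1)$. Each interval in (S.8) therefore satisfies
$$S(I)=-d\sum_{W_j\in I}P(\lambda U>t_j)+o(N\lambda).$$
By (6), $|S((s,s+\sigma])|\gtrsim N\lambda$. For the shifted intervals, $S(I)/(N\lambda)$ is bounded, and it tends to zero for each $v>0$. By dominated convergence they contribute $o(N\lambda)$. Thus $|A(s)-A(s+\sigma)|\gtrsim\lambda$. ∎

Define the effective sample size $M=\sum_iw_i/\max_iw_i$, and put $\omega=\operatorname{osc}_{[x,x+2h]}r$.

**Lemma 3.** *On the event of Lemma 2, every admissible $x$ satisfies the conditions of Lemma 1(b), with $q$ depending only on the kernels. Moreover,*
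$$\frac NM\lesssim1+\frac\omega\gamma+\frac{L^2}{N\gamma^2}.\tag{S.9}$$

*Proof.* Let $1/\delta$ be a large constant multiple of the right side of (S.9). By Lemma 2(b), $2L/N\le\delta\le1/4$. By Lemma 2(a), $A$ varies by at most $\gamma/8$ on every subinterval of $[x,x+h]$ of length $\delta h$.

Over a distance $L/n$, the pilot changes by $O(L^{3/2}/N)=o(\gamma)$. So the values $A(W_i)$ with $0<t_i\le1/2$ span a range of length $(1-o(1))\gamma$, with gaps $o(\gamma)$. They all lie within $\rho$ of $A(x+h)$. Put $g_i=\rho-D_i$. The value nearest the middle of the range gives an index $k$ with
$$0<t_k\le1/2,\qquad\rho\ge g_k\ge\gamma/4\ge1/n.$$
Points with $1-\delta\le t_i\le1-\delta/2$ have $D_i\le\gamma/8\le\rho/2$, so
$$M\gtrsim\sum_iw_i\gtrsim N\delta K_r(1-\delta/2).\tag{S.10}$$
This proves the lemma if $K_r(1)>0$.

Otherwise $K^*$ is doubling. Let $j$ maximize $w_j$ among the points of the window with $g_j\ge g_k$. Any point with $g_i<g_k$ has $w_i\lesssim w_k$, since $K_r(t_k)\ge K_r(1/2)$. Hence $w_j\asymp\max_iw_i$.

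Consider the $\asymp N\delta$ points $t_i$ within $\delta$ of $t_j$, on the side facing $1/2$. They satisfy $K_r(t_i)\gtrsim K_r(t_j)$ and $g_i\ge g_j-\gamma/8\ge g_j/2$. Since $w_i=K_r(t_i)K^*(1-g_i/\rho)$, doubling gives $w_i\gtrsim w_j$. Thus $M\gtrsim N\delta$.

Finally, a doubling kernel satisfies $K(1-u)\gtrsim u^p$ for some $p$, by iteration. Since $\rho\lesssim1$ by (S.7), we get $w_k\ge n^{-q}$ for a suitable $q$. ∎

### S.3. Completion of the proof

Put $p_i=w_i/\sum_jw_j$, so that $p_i\le1/M$. Lemmas 1 and 3 give, for all admissible $x$,
$$\widehat m_n(x+)=\sum_ip_ir(W_i)+O(L/\sqrt M).\tag{S.11}$$
By (S.9), Lemma 2(b) and (S.1),
$$L^2/M\lesssim\omega L^{5/2}/\sqrt N+L^5/N\lesssim\omega\beta+\beta^2.\tag{S.12}$$

*Away from the jump.* Let $|x-s|\ge4h$. By (S.2) and Chebyshev's inequality, $|r-m(x)|\lesssim h+\sigma^2/(x-s)^2$ on $[x,x+2h]$. The same bound holds for $\omega$. By (S.11), (S.12) and their mirror images,
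$$|\widehat\Delta_n(x)|\lesssim\beta+\sigma^2/(x-s)^2.\tag{S.13}$$
This proves (i) and (ii) for $x\ne s$. From now on, the weights are those at $x=s$.

*Result (i).* By (S.2), (S.4) and (S.11),
$$|\widehat m_n(s+)-m(s+)|\lesssim h+\lambda N/M+L/\sqrt M.\tag{S.14}$$
If $K^*(1)>0$, then $M\asymp N$ and we are done.

For the other cases, note that (S.10) uses only the variation of $A$ on $[s+(1-\delta)h,s+h]$. By (S.2) and Lemma 2(c), the oscillation of $r$ on $[s+h/2,s+2h]$ is $O(h+\lambda^2)=O(h+\gamma)$. So (S.10) also holds with
$$1/\delta\asymp1+h/\gamma+L^2/(N\gamma^2).$$

If $K_r(1)>0$, then (S.9) and (S.12) hold with $h$ in place of $\omega$. Hence $L/\sqrt M\lesssim\beta$. Since $\lambda\lesssim\gamma$, we also have
$$\lambda N/M\lesssim\lambda+h+L^2/(N\gamma)\lesssim\lambda+\beta.$$
This settles alternative (a).

Under alternative (b), (S.2) gives $r(s+ht)=m(s+)+m'(s+)ht+o(h)+O(\lambda^2)$ for $1/4\le t\le3/2$. By (S.5) and (S.7),
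$$A(s+h/2)-A(s+h/4)=m'(s+)h/4+o(h)+O(\lambda^2+L/\sqrt N).$$
Thus $h\lesssim\gamma+L/\sqrt N$, and so $1/\delta\lesssim1+L^2/(N\gamma^2)$. As $K_r$ is doubling, (S.10) gives $N/M\lesssim\delta^{-p}$ for some $p$. If $\gamma\ge L/\sqrt N$, then $N/M\lesssim1$. Otherwise $\lambda\lesssim L/\sqrt N$ and $N/M\lesssim L^{3p}$. In both cases (S.14) is $O(\lambda+\beta)$, by (S.1).

*Result (ii).* Put $e=\beta+|\lambda-C|+\tau$ and $Q(t)=P(CU>t)$. Since $f_U$ is locally bounded, (S.3) gives $r(s+ht)=m(s+)-dQ(t)+O(e)$. By (S.5) and (S.7), uniformly for $0\le t\le1$,
$$A(s+ht)-A(s+h)=-dH_+(t)+O(e).$$
The function $H_+$ is Lipschitz and nonincreasing, with $H_+(0)>0=H_+(1)$. The smallest positive $t_i$ is at most $L/N$. Hence
$$\rho=|d|H_+(0)+O(e),\qquad w_i=K_+^{**}(t_i)+O(e)\quad(0<t_i\le1).$$
Since $\int K_+^{**}>0$, (S.5) gives $M\asymp N$. Then (S.5) and (S.11) give $\widehat m_n(s+)=m(s+)-dC_++O(e)$. By reflection, $\widehat m_n(s-)=m(s-)+dC_-+O(e)$. Subtraction proves (ii).

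*Result (iii).* For $B\ge4$ and admissible $x$ with $|x-s|\ge Bh$, (S.13) gives $|\widehat\Delta_n(x)|\lesssim\beta+B^{-2}$. It therefore suffices to bound $|\widehat\Delta_n(s)|$ away from zero and to take $B$ large.

If $\lambda\to C>0$, this follows from (ii), because (6) gives $C_\pm<P(\pm U>0)$.

If $\lambda\to0$, then (S.9) gives $M\gtrsim N\gamma$, since $L^2/N\lesssim\gamma\lesssim1$. For fixed $\kappa>0$, Lemma 2 gives
$$\sum_{0<t_i\le\kappa\lambda}p_i\lesssim\frac{N\kappa\lambda+L}{N\gamma}\lesssim\kappa+o(1).$$
Choose $\kappa$ so that this sum is at most $1/2$. Then
$$\sum_ip_iP(\lambda U>t_i)\le P(U>0)-\tfrac12P(0<U\le\kappa).$$
The corresponding sum on the left is at most $P(U<0)$. By (S.3), (S.11) and (S.12),
$$\widehat\Delta_n(s)/d\ge\tfrac12P(0<U\le\kappa)-o(1).$$
The probability is positive by (6), which completes the proof. ∎

## References

Delattre, S. and Gaïffas, S. (2011). Nonparametric regression with martingale increment errors. *Stochastic Process. Appl.* **121**. arXiv:1010.6209.

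Freedman, D. A. (1975). On tail probabilities for martingales. *Ann. Probab.* **3** 100–118.

Goldenshluger, A., Tsybakov, A. and Zeevi, A. (2006). Optimal change-point estimation from indirect observations. *Ann. Statist.* **34** 350–372.

Kang, Y., Gong, X., Gao, J. and Qiu, P. (2015). Jump detection in generalized error-in-variables regression with an application to Australian health tax policies. *Ann. Appl. Stat.* **9** 883–900. Supplement: DOI 10.1214/15-AOAS814SUPP.

Kang, Y., Gong, X., Gao, J. and Qiu, P. (2019). Errors-in-variables jump regression using local clustering. *Stat. Med.* **38**.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* **18** 1269–1283.

Müller, H.-G. (1992). Change-points in nonparametric regression analysis. *Ann. Statist.* **20** 737–761.

Qiu, P. (2005). *Image Processing and Jump Regression Analysis*. Wiley, Hoboken, NJ.

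Salmon, J., Willett, R. and Arias-Castro, E. (2012). A two-stage denoising filter: The preprocessed Yaroslavsky filter. arXiv:1208.6516.

Wu, J. S. and Chu, C. K. (1993). Kernel-type estimators of jump points and values of a regression function. *Ann. Statist.* **21** 1545–1566.
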